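# Semiparametric regression from bounded tilted samples with unknown measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining samples under the density ratio model is known to reduce variance. We show that it can also replace validation data. Each sample comes from a linear exponential tilt of an unknown compactly supported distribution on $\mathbb R^p$. Each vector is observed once, with an independent additive error whose unknown distribution is common to all samples. The model is identified up to translation, for every nondegenerate reference distribution and every error distribution, if and only if the tilt vectors do not lie on two parallel hyperplanes. This requires $p+2$ samples, and $p+2$ generically suffice. For centered errors with finite variance, the tilts are then estimable at the rate $n^{-1/2+O(1/\log\log n)}$, and the correction to $n^{-1/2}$ is unavoidable. If the reference density is positive and $s$-smooth, $s>p$, on a known box, two samples suffice, provided that every coordinate is tilted. In that case the densities are estimated at the minimax rates for a *known* error distribution. The mean integrated squared error is of order $n^{-2s/(2s+2\gamma+p)}$ for ordinary smooth errors of known order $\gamma$, and $(\log\log n/\log n)^{2s}$ over centered errors of bounded variance. The regression functions inherit these upper bounds.

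## 1. Introduction

This paper asks whether combining samples can correct for measurement error when there are no data on the error itself. Voulgaraki, Kedem and Graubard (2012) estimated multivariate densities, and from them regression functions, by pooling samples that are exponential tilts of one reference distribution. The benefit they established is a smaller constant in the mean integrated squared error. We show that for bounded variables the same model gives much more. It identifies the error-free distributions, which a single contaminated sample in general cannot do.

In Section 2 we formulate the model and give a necessary and sufficient condition for identification. In Section 3 we construct combined estimators of the tilts and densities. We show that, over the classes defined there, knowing the error distribution would not improve the minimax rates. Section 4 treats regression, and Section 5 summarizes the results and their limits. Proofs are in the Appendix.

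### 1.1. Motivation

In their testicular cancer data, Voulgaraki, Kedem and Graubard (2012) found an association with weight after adjusting for height and age. Conclusions of this kind are sensitive to measurement error. An error in height alone can produce an apparent effect of weight, and the errors in the two variables may be correlated. The usual corrections need replicates, validation data or a specified error distribution, and many case-control studies have none of these. They do have several groups, often including several disease subtypes, measured by one protocol. We determine when that is enough.

### 1.2. Background and preliminaries

The density ratio model with linear tilts is the retrospective form of multinomial logistic regression, and the tilts are the log odds ratios [Prentice and Pyke (1979), Qin and Zhang (1997)]. Fokianos (2004) studied combined kernel estimators for error-free data. Corrections for covariate error are reviewed by Carroll et al. (2006). They typically rely on a specified error distribution [Stefanski and Carroll (1987)] or on validation data [Roeder, Carroll and Lindsay (1996)].

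Identification without side information goes back to Reiersøl (1950) for linear regression. Küchenhoff (1995) treated logistic regression with normal errors. Schennach and Hu (2013) treated nonlinear regression with a disturbance independent of the regressor, which excludes categorical outcomes.

Optimal deconvolution rates for known errors are given by Fan (1991) and Fan and Truong (1993). Unknown errors have been handled through replicates [Kotlarski (1967), Capitao-Miniconi, Gassiat and Lehéricy (2024)], replicates in an external study [Zhao, Liu and Wang (2026)] and symmetry [Delaigle and Hall (2016)].

The closest work is Gassiat, Le Corff and Lehéricy (2022). They use one multivariate sample, assume that the error splits into two independent blocks while the signal does not, and obtain logarithmic minimax rates. Here the coordinates of the error may be arbitrarily dependent, $p=1$ is allowed, and we also obtain polynomial rates.

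Several of our tools are borrowed. Cross-multiplying to eliminate a common convolution factor is the cross-relation method of Xu et al. (1995), and our criterion resembles that of Gassiat, Le Corff and Lehéricy (2022). Separating convolution factors through their complex zero sets is an idea of Lane and Bates (1987). Extrapolation from low frequencies follows Meister (2007). The operator argument in Section A.5 is in the spirit of Douglas and Howe (1971).

## 2. Statistical formulation

There are $m=q+1\ge2$ samples of $p$-dimensional vectors,

$$
Z_{jk}=X_{jk}+\varepsilon_{jk},\qquad X_{jk}\sim G_j,\quad \varepsilon_{jk}\sim F,\qquad j=1,\dots,m,\quad k=1,\dots,n_j .
$$

All the $X_{jk}$ and $\varepsilon_{jk}$ are independent, and only the $Z_{jk}$ are observed. With reference $G=G_m$ and $\beta_m=0$, we assume

$$
\frac{dG_j}{dG}(x)=w_j(x)=\exp(\alpha_j+\beta_j'x). \tag{1}
$$

The unknowns are $\theta=(G,\beta)$, where $\beta=(\beta_1,\dots,\beta_q)$, and $F$. **Throughout, reference distributions have compact support.** We call $G$ *nondegenerate* if no hyperplane carries it.

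Two triples $(G,\beta,F)$ and $(\tilde G,\tilde\beta,\tilde F)$ are *equivalent* if $G_j*F=\tilde G_j*\tilde F$ for all $j$. Translating $G$ and $F$ in opposite directions always gives an equivalent triple. A triple is *identified* if there are no others. Requiring centered errors removes the translation.

Define the entire functions on $\mathbb C^p$

$$
M(z)=\int e^{z'x}\,dG(x),\qquad M_j(z)=\frac{M(z+\beta_j)}{M(\beta_j)} .
$$

Sample $j$ has characteristic function $\varphi_j(t)=M_j(\mathrm it)\varphi_F(t)$. For two parameters $\theta,\tilde\theta$ put

$$
\Phi_{jl}=M_j\tilde M_l-M_l\tilde M_j . \tag{2}
$$

For equivalent triples, $\Phi_{jl}(\mathrm it)\varphi_F(t)\varphi_{\tilde F}(t)=0$. Characteristic functions do not vanish near the origin, so every $\Phi_{jl}$ is identically zero. We write this as $\Phi\equiv0$. The errors have now disappeared. What remains is informative because tilting by $\beta_j$ translates the complex zeros of $M$ by $-\beta_j$.

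The relevant condition is that the tilts do not lie on two parallel hyperplanes:

**(H)** For every $u\ne0$ in $\mathbb R^p$, the numbers $u'\beta_1,\dots,u'\beta_m$ take at least three distinct values.

**Theorem 1.** *Fix $\beta$. The triple $(G,\beta,F)$ is identified for every nondegenerate compactly supported $G$ and every probability distribution $F$ if and only if* (H) *holds.*

Condition (H) says that, however the tilts are split into two groups, the within-group differences span $\mathbb R^p$. It therefore fails when $m\le p+1$, and holds for almost every $\beta$ when $m\ge p+2$.

Fewer samples still give substantial information. Say that $u$ *exposes* $G$ if $u'x$ has a unique maximizer on the support of $G$. Almost every $u$ does, because the support function is differentiable almost everywhere.

**Theorem 2.** *Let $G$ be nondegenerate and compactly supported, and let $(\tilde G,\tilde\beta,\tilde F)$ be equivalent to $(G,\beta,F)$.*

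(a) *If $m\ge3$ and $\beta_1,\beta_2,\beta_1-\beta_2$ expose $G$, then $\tilde\beta=\beta$ and $\tilde G=G*\Lambda$ for some distribution $\Lambda$. Thus, up to translation, $G$ is the unique compatible reference distribution of least total variance.*

(b) *If $m=2$, $\beta_1\ne0$, and the convex hull of the support of $G$ is strictly convex, then $\tilde\beta_1=\lambda\beta_1$ for a positive rational $\lambda$.*

In any dimension and for any such $G$, three samples therefore identify almost every set of odds ratios. In the setting of (b), one case group and one control group identify the signs and ratios of the log odds ratios.

**Remark 1.** Some restriction on $G$ is necessary. If $G=N(0,\Sigma)$ and $F=N(0,\Sigma_e)$, the data also follow an error-free model with tilts $(\Sigma+\Sigma_e)^{-1}\Sigma\beta_j$.

**Remark 2.** The proofs of the statements about $\tilde\beta$ use only orders of vanishing. Those statements remain true if each sample carries a further independent normal error with its own unknown mean and covariance, since this adds only zero-free factors to the two products in (2).

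## 3. Combined semiparametric estimators

We scale the variables so that $G$ is carried by $\mathcal X=[0,1]^p$. Let $\mathcal B$ be a compact set of values of $\beta$, and fix positive constants $\kappa,L,\sigma,\gamma$. We consider two parameter spaces.

- **$\Theta_1$ (unknown support).** $G$ is any distribution on $\mathcal X$ with covariance matrix at least $\kappa I$, and $\beta\in\mathcal B$. Every element of $\mathcal B$ satisfies (H).
- **$\Theta_2$ (known box, any $m\ge2$).** $G$ has a density $g\ge1/L$ on $\mathcal X$ with Hölder norm $\|g\|_{C^s(\mathcal X)}\le L$, where $s>p$, and $\beta\in\mathcal B$. For every element of $\mathcal B$, each coordinate is nonzero in at least one $\beta_j$.

For integer $s$, the Hölder condition means that derivatives of order $s-1$ are Lipschitz. Both spaces are compact, the first under weak convergence of $G$ and the second under $C^p$ convergence of $g$. For $s>0$, let $\Theta_1^s$ be the part of $\Theta_1$ where $G$ has a density with Sobolev norm $\|g\|_{H^s(\mathbb R^p)}\le L$.

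The error classes are

$$
\mathcal F=\{F:E\varepsilon=0,\ E|\varepsilon|^2\le\sigma^2\},\qquad
\mathcal F_\gamma=\{F:|\varphi_F(t)|\ge L^{-1}(1+|t|)^{-\gamma}\text{ for all }t\}.
$$

Put $n=\min_j n_j$ and $\ell_n=\log n/\log\log n$. Constants $c,C>0$ depend only on the classes, and bounds hold for all large $n$.

Let $\hat\varphi_j$ be the empirical characteristic function of sample $j$, and let $I_T=[-T,T]^p$. The estimator $\hat\theta=(\hat G,\hat\beta)$ is a measurable minimizer, over $\Theta_1$ or $\Theta_2$, of

$$
Q(\theta)=\sum_{j,l}\int_{I_T}\omega(t)^2\,\bigl|\hat\varphi_j(t)M_l(\mathrm it)-\hat\varphi_l(t)M_j(\mathrm it)\bigr|^2dt . \tag{3}
$$

The *basic* estimator has $\omega=1$ and $T=1$. The *weighted* estimator, used on $\Theta_2$, has $\omega(t)=|t_1\cdots t_p|$ and $T=n^{1/(2s+2\gamma+p)}$. Neither requires an estimate of $F$.

### 3.1. Asymptotic results for $\hat\beta$

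**Theorem 3.** *Let $\Theta$ be $\Theta_1$ or $\Theta_2$.*

(a) *Uniformly over $\Theta\times\mathcal F$, the basic estimator satisfies*
$$E|\hat\beta-\beta|^2\le n^{-1+C/\log\log n}.$$

(b) *Replace the integral in* (3) *by one over $t\in\mathbb C^p$, with $\omega(t)^2=e^{-|t|^3}$. Then $E|\hat\beta-\beta|^2\le C/n$, uniformly over $\Theta$ and all $F$ with $Ee^{|\varepsilon|^2/\sigma^2}\le2$.*

### 3.2. Asymptotic results for $\hat g_j$

On $\Theta_2$, let $\hat g_j$ be the density of the fitted $\hat G_j$. On $\Theta_1^s$, minimize over $\Theta_1$, then recenter and smooth:

$$
\hat g_j(x)=\frac1{(2\pi)^p}\int_{|t|\le c\ell_n}e^{-\mathrm it'(x+\hat a)}\hat M_j(\mathrm it)\,dt,\qquad \hat a=\int x\,d\hat G-\bar Z_m . \tag{4}
$$

Here $\bar Z_m$ is the mean of the reference sample and $c$ is sufficiently small. This is a combined kernel estimator with bandwidth $1/(c\ell_n)$.

**Theorem 4.** *For every $j$ the following bounds hold uniformly.*

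(a) *Over $\Theta_2\times\mathcal F_\gamma$, the weighted estimator satisfies*
$$E\|\hat g_j-g_j\|_2^2\le Cn^{-2s/(2s+2\gamma+p)}.$$

(b) *Over $\Theta_2\times\mathcal F$, the basic estimator satisfies $E\|\hat g_j-g_j\|_2^2\le C\ell_n^{-2s}$.*

(c) *Over $\Theta_1^s\times\mathcal F$, the basic estimator followed by* (4) *satisfies the bound in* (b).

### 3.3. Comparison with a known error distribution

**Theorem 5.** *Let all $n_j=n$. Suppose that $\mathcal B$ has nonempty interior, $\kappa$ is sufficiently small, and $L,\sigma$ are sufficiently large. There are fixed distributions $F_0\in\mathcal F$ and $F_1\in\mathcal F_\gamma$ such that every estimator, even one that knows $F$, satisfies the following.*

(a) *For $F=F_0$, $\ \sup E|\hat\beta-\beta|^2\ge n^{-1+c/\log\log n}$ over either $\Theta_1$ or $\Theta_2$.*

(b) *For $F=F_0$, $\ \sup E\|\hat g_j-g_j\|_2^2\ge c\ell_n^{-2s}$ over either $\Theta_1^s$ or $\Theta_2$.*

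(c) *For $F=F_1$, $\ \sup E\|\hat g_j-g_j\|_2^2\ge cn^{-2s/(2s+2\gamma+p)}$ over $\Theta_2$.*

Thus all three rates in Theorem 4 are minimax, and Theorem 3(a) is sharp up to the constant multiplying $1/\log\log n$.

## 4. Semiparametric regression

Let $p\ge2$, and write the error-free vector as $(\mathbf x,y)$. Both the covariates and the response may be contaminated. With $\hat g_j^+=\max(\hat g_j,0)$ and $0/0=0$, define

$$
\hat E_j[y|\mathbf x]=\frac{\int_0^1y\,\hat g_j^+(\mathbf x,y)\,dy}{\int_0^1\hat g_j^+(\mathbf x,y)\,dy}.
$$

Let $\bar g_j$ be the density of the covariates in group $j$, and put

$$
\mathcal L_j=\int\bigl(\hat E_j[y|\mathbf x]-E_j[y|\mathbf x]\bigr)^2\,\bar g_j(\mathbf x)^2\,d\mathbf x .
$$

On $\Theta_2$ this loss is equivalent to the ordinary integrated squared error.

**Corollary 1.** *In each case of Theorem 4, $E\mathcal L_j$ satisfies the bound stated there. In cases* (b) *and* (c) *the rate is minimax under the conditions of Theorem 5, even if $F=F_0$ is known.*

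## 5. Summary

For bounded variables, the density ratio model separates the signal from an unknown additive error shared by the samples. Condition (H) says exactly when this works for every nondegenerate reference distribution. Over the classes of Section 3, ignorance of the error distribution does not change the minimax density rates.

The results have limits. They require linear tilts and errors independent of the signal. The polynomial rate needs a smooth positive density on a known box, and known $s$ and $\gamma$. We prove that rate optimal for densities, but for regression it is only an upper bound. Our constants come from compactness arguments and may be large, especially near the normal model of Remark 1. We have not addressed the numerical minimization of (3).

## Appendix

### A.1. Zeros of Laplace transforms

We use these standard facts [Chirka (1989)]. The zero set $Z(f)$ of a nonzero entire function is a locally finite union of irreducible hypersurfaces, called its components. Every irreducible hypersurface inside $Z(f)$ is a component. Smooth points of $Z(f)$ are dense in each component. Two irreducible hypersurfaces sharing a relatively open piece coincide. Orders of vanishing along a hypersurface add under multiplication. For $p=1$, hypersurfaces are points.

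For a component $W$ of $Z(M)$, let $H_W=\{x\in\mathbb R^p:W+x=W\}$.

**Lemma 1.** *Let $G$ be nondegenerate and compactly supported.*

(a) *$H_W$ is a proper linear subspace. For any compactly supported $\tilde G$, the set $Z(\tilde M)$ contains only finitely many real translates of $W$.*

(b) *If $u$ exposes $G$, then $u\notin H_W$.*

(c) *$Z(M)$ is nonempty, and $\bigcap_WH_W=\{0\}$.*

*Proof.* (a) The set $H_W$ is a closed group. Let $H$ be the largest linear subspace it contains. We first note:

$(*)$ If $f\not\equiv0$ is entire and $W+tu\subset Z(f)$ for all real $t$, then $u\in H$.

Indeed, $Z(f)$ has countably many components. The closed subgroup $\{t:W+tu=W\}$ therefore has countable index in $\mathbb R$, and so equals $\mathbb R$.

We claim that $\mathcal E=\{x\in H^\perp:W+x\subset Z(\tilde M)\}$ is bounded. Otherwise take $x_k\in\mathcal E$ with $|x_k|\to\infty$ and $x_k/|x_k|\to u\in H^\perp$. Along a subsequence, the tilts of $\tilde G$ by $x_k$ converge weakly. The limit is carried by $\{u'x=a\}$, where $a$ is the maximum of $u'x$ on the support of $\tilde G$. Its transform

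$$M_\infty(z)=\lim_k\tilde M(z+x_k)/\tilde M(x_k)$$

vanishes on $W$ and satisfies $M_\infty(z+tu)=e^{at}M_\infty(z)$. By $(*)$, $u\in H$, a contradiction.

Taking $\tilde G=G$ shows that the group $H_W\cap H^\perp$ is bounded, hence trivial. Thus $H_W=H$. For general $\tilde G$, the components $W+x$, $x\in\mathcal E$, are distinct and all meet one compact set, so there are finitely many. Finally, $H_W\ne\mathbb R^p$, because $M$ cannot vanish on a translate of $\mathbb R^p$.

(b) If $v$ is the maximizer, then $M(z+tu)/M(tu)\to e^{v'z}\ne0$ as $t\to\infty$. Hence $z+tu\notin W$ for large $t$, even when $z\in W$.

(c) Let $u\ne0$. The function $\zeta\mapsto M(\zeta u)$ has exponential type. If it had no zeros, Hadamard's theorem would make it $e^{a\zeta}$, and $G$ would be degenerate. So some $\zeta_0u$ lies in a component $W$. If $u\in H_W$, the function vanishes on $\zeta_0+\mathbb R$, hence identically. This contradicts $M(0)=1$. ∎

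### A.2. Identification

Suppose that $G$ is nondegenerate and $\Phi\equiv0$. Fix a component $W$ of $Z(M)$. For $x\in H_W^\perp$, let $D(x)$ and $\tilde D(x)$ be the orders of vanishing of $M$ and $\tilde M$ along $W+x$. Both have finite support by Lemma 1(a). Let $b_j,\tilde b_j$ be the projections of $\beta_j,\tilde\beta_j$ on $H_W^\perp$. The identity $M_j\tilde M=M\tilde M_j$ gives

$$
D(x+b_j)-D(x)=\tilde D(x+\tilde b_j)-\tilde D(x). \tag{5}
$$

Put $N=\sum D(x)\ge1$ and $\tilde N=\sum\tilde D(x)$. Multiplying (5) by $x$ and summing gives $Nb_j=\tilde N\tilde b_j$. If some $b_j\ne0$, then $\tilde N\ge1$ and

$$
\tilde b_j=\lambda b_j\quad\text{for all }j,\qquad \lambda=N/\tilde N. \tag{6}
$$

Now take $u\in H_W^\perp$, and put $\mu=\sum D(x)u'x$ and $\tilde\mu=\sum\tilde D(x)u'x$. Multiplying (5) by $(u'x)^2$ and summing shows that every $u'\beta_j$ is a root of

$$
y\longmapsto N(1-\lambda)y^2-2(\mu-\lambda\tilde\mu)y .
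$$

Three distinct roots force $\lambda=1$. We have shown:

$(**)$ If the $u'\beta_j$ take three distinct values for some $u\in H_W^\perp$, then $\tilde\beta_j-\beta_j\in H_W$ for all $j$.

*Proof of Theorem 1.* Under (H), $(**)$ applies to every $W$, so Lemma 1(c) gives $\tilde\beta=\beta$. The tilts span $\mathbb R^p$; say $\beta_1,\dots,\beta_p$ form a basis. Translate $\tilde G$, and $\tilde F$ oppositely, so that $\tilde M(\beta_j)=M(\beta_j)$ for $j\le p$.

Then $\tilde M/M$ has periods $\beta_1,\dots,\beta_p$ on $\mathbb R^p$, and equals $1$ on the lattice they generate. So $G$ and $\tilde G$ give the same integral to every polynomial in $e^{\beta_1'x},\dots,e^{\beta_p'x}$. By the Stone–Weierstrass theorem, $G=\tilde G$. Since $M(\mathrm it)\ne0$ on a dense set, also $F=\tilde F$.

Conversely, suppose (H) fails. After a rotation, the first coordinates of the tilts lie in $\{0,2a\}$ for some $a$. Let the other coordinates of $X$ be independent and uniform under $G$, and observed exactly. Write $U_b$ for the uniform distribution on $[0,1]$ tilted by $e^{bx}$. For the first coordinate, independent of the others, consider two models:

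- reference $U_0$, tilts $0$ or $2a$, and error $U_a$;
- reference $U_0*U_a$, corresponding tilts $0$ or $a$, and no error.

Both give the observed distributions $U_0*U_a$ and $U_a*U_{2a}$. Their references are not translates of each other. ∎

*Proof of Theorem 2.* In (b), every $u\neq0$ exposes $G$. Thus $H_W=\{0\}$, and (6) is the assertion.

In (a), Lemma 1(b) shows that $b_1,b_2,0$ are distinct for every $W$. Some $u\in H_W^\perp$ separates them, so $(**)$ and Lemma 1(c) give $\tilde\beta=\beta$. For real $z$, the ratio $\rho=\tilde M/M$ now satisfies $\rho(z+k\beta_1)=\rho(z)\rho(k\beta_1)$. Hence

$$
\rho(z)=\frac{\tilde M(z+k\beta_1)/\tilde M(k\beta_1)}{M(z+k\beta_1)/M(k\beta_1)} .
$$

As $k\to\infty$, the denominator tends to $e^{v'z}$, where $v$ is the exposed point. Along a subsequence, the numerator tends to the transform of a probability distribution. So $\rho$ is the transform of a distribution $\Lambda$. ∎

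For $\theta\in\Theta_2$, some integer combination $\beta^*$ of the tilts has no zero coordinate, since finitely many hyperplanes cannot cover $\mathbb Z^q$. This $\beta^*$ exposes a corner of $\mathcal X$.

**Lemma 2.** *If $\theta,\tilde\theta\in\Theta_2$ and $\Phi\equiv0$, then $\theta=\tilde\theta$.*

*Proof.* If $u$ exposes the corner $v$, then $M_j(tu)/M(tu)\to w_j(v)$ as $t\to\infty$, and likewise for $\tilde\theta$. Thus $w_j=\tilde w_j$ at every corner, hence everywhere. Consequently $\rho=\tilde M/M$ has every $\beta_j$ as a period. For real $z$,

$$\rho(z)=\lim_k\rho(z+k\beta^*)=\tilde g(v^*)/g(v^*),$$

where $v^*$ is the corner exposed by $\beta^*$. So $\rho$ is constant, and $\rho(0)=1$. ∎

### A.3. Stability of the tilts

Write $\|\Phi\|_{(R)}=\max_{j,l}\sup_{|z|\le R}|\Phi_{jl}(z)|$.

**Lemma 3.** *For $\Theta=\Theta_1$ or $\Theta_2$, there are $r\ge1$ and $C$ such that $|\tilde\beta-\beta|\le C\|\Phi\|_{(r)}$ for all $\theta,\tilde\theta\in\Theta$.*

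*Proof.* Otherwise there is a sequence of pairs with $d=|\tilde\beta-\beta|>0$ and $\Phi_{jl}=o(d)$ locally uniformly. We suppress the sequence index. Pass to a subsequence along which both parameters converge and $(\tilde\beta_j-\beta_j)/d\to\eta_j$. Then $\eta_m=0$, and not all $\eta_j$ vanish.

Mark limits by $\infty$. The limiting pair has $\Phi\equiv0$. By Section A.2, $d\to0$ and $\tilde M^\infty(z)=e^{a'z}M^\infty(z)$ for some $a$.

Fix a component $W$ of $Z(M^\infty)$, and indices $j,l$ with $\beta_j^\infty-\beta_l^\infty\notin H_W$. We show that $\eta_j-\eta_l\in H_W$. Put $b=\beta_j-\beta_l$ and $\delta=\tilde\beta_j-\tilde\beta_l-b$. On compact sets where $M_l^\infty\neq0$, the relation $\Phi_{jl}=o(d)$ reads

$$
\frac{\tilde M_l(z+b+\delta)}{\tilde M_l(z)}=\lambda\,\frac{M_l(z+b)}{M_l(z)}+o(d), \tag{7}
$$

where the constant $\lambda=\tilde M_l(b+\delta)/M_l(b)$ has a positive limit.

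Let $V=W-\beta_l^\infty$. By Lemma 1(a), there is $J\ge1$ such that neither function $M_l^\infty(\cdot\pm Jb^\infty)$ vanishes identically on $V$. Multiply the relations (7) at the points $z+\nu b$, $-J\le\nu<J$. With $P(z)=\prod_{|\nu|<J}\tilde M_l(z+\nu b)$, this gives

$$
\frac{P(z+\delta)}{P(z)}=\lambda^{2J}\,\frac{M_l(z+Jb)\,\tilde M_l(z-Jb)}{M_l(z-Jb)\,\tilde M_l(z+Jb+\delta)}+o(d). \tag{8}
$$

Relation (8) holds uniformly on compact sets that avoid the zero set $Z^*$ of $\prod_{|\nu|\le J}M_l^\infty(\cdot+\nu b^\infty)$.

Let $z_0\in V$ be a smooth point of $Z^*$. It lies on no other component, so $M_l^\infty(z_0\pm Jb^\infty)\ne0$. Near $z_0$ write $V=\{f=0\}$ with $\nabla f\ne0$. There $P^\infty$ is $f^N$ times a nonvanishing function, for some $N\ge1$.

Choose $e\in\mathbb C^p$ with $e'\nabla f(z_0)=1$, and integrate (8) in $\zeta$ around a small fixed circle $z=z_0+\zeta e$. The main term on the right is eventually holomorphic in the disc, so it integrates to zero. The left side is $1+\delta'\nabla P/P+O(d^2)$. Dividing by $d$ and passing to the limit,

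$$
0=\frac1{2\pi\mathrm i}\oint\frac{(\eta_j-\eta_l)'\nabla P^\infty}{P^\infty}\,d\zeta=N(\eta_j-\eta_l)'\nabla f(z_0).
$$

Thus the constant vector $\eta_j-\eta_l$ is tangent to $V$ on a relatively open piece. Small translates of $V$ in this direction share an open piece with $V$, and hence equal $V$. So $\eta_j-\eta_l\in H_W$.

The limiting tilts do not all lie in $H_W$. In $\Theta_1$ they span $\mathbb R^p$, and in $\Theta_2$ Lemma 1(b) applies to $\beta^*$. The pairs $(j,l)$ just treated therefore form a connected graph on $\{1,\dots,m\}$. Since $\eta_m=0$, every $\eta_j$ lies in every $H_W$. This contradicts Lemma 1(c). ∎

### A.4. Proof of Theorem 3

In statements about estimators, $\Phi$ refers to the pair $(\theta,\hat\theta)$.

Let $\mathcal D=\partial_1\cdots\partial_p$. If $f\in C^p(\mathcal X)$ is extended by zero, integration by parts in each variable shows that $\mathcal Df$ is a signed measure with

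$$
\|\mathcal Df\|_{TV}\le C\|f\|_{C^p(\mathcal X)}. \tag{9}
$$

Hence $\omega(t)|M_j(\mathrm it)|\le C$ on the parameter space, for both the basic and the weighted estimator.

Let $Q_0$ be (3) with $\varphi_j$ in place of $\hat\varphi_j$. Uniformly in the parameter,

$$|Q^{1/2}-Q_0^{1/2}|\le\xi:=C\sum_j\|\hat\varphi_j-\varphi_j\|_{L^2(I_T)}.$$

Since $Q_0$ vanishes at the true parameter, $Q_0(\hat\theta)\le4\xi^2$. Taking expectations,

$$
E\sum_{j,l}\int_{I_T}\omega^2|\varphi_F|^2|\Phi_{jl}(\mathrm it)|^2dt\le CT^p/n. \tag{10}
$$

(a) For $F\in\mathcal F$, $|\varphi_F|\ge1/2$ on a fixed cube $I_\tau\subset I_1$. Let $K$ be the largest integer with $K^K\le\sqrt n$. Then $K\asymp\ell_n$ and $K^{-K}\le CKn^{-1/2}$.

Each $\Phi_{jl}$ is the transform of a difference of two distributions on $[0,2]^p$. Its Taylor polynomial $P$ of total degree $K-1$ therefore approximates it within $(CR/K)^K$ on $|z|\le R$, for $1\le R\le K$. Expanding in products of Legendre polynomials gives

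$$\sup_{|z|\le R}|P(z)|\le(CR)^K\|P(\mathrm i\,\cdot)\|_{L^2(I_\tau)}.$$

By (10) and the Taylor bound, the last norm has mean square at most $(C/K)^{2K}$. Hence

$$
E\|\Phi\|_{(R)}^2\le(CR/K)^{2K},\qquad1\le R\le K. \tag{11}
$$

Taking $R=r$ and using Lemma 3 gives $E|\hat\beta-\beta|^2\le C^K/n$, which is (a). We also record that, for a small $c_0>0$,

$$
E\|\Phi\|_{(c_0K)}^2\le e^{-4K}. \tag{12}
$$

(b) Now $E|\hat\varphi_j(t)-\varphi_j(t)|^2\le Ce^{C|t|^2}/n$ for complex $t$, and $|M_j(\mathrm it)|\le e^{C|t|}$. Let $M_F$ be the Laplace transform of $F$. The argument for (10), followed by the mean value inequality for holomorphic functions, gives

$$E\sup_{|z|\le2r}|M_F\Phi_{jl}|^2\le C/n.$$

As $F$ and the unit vector $e\in\mathbb C^p$ vary, the functions $\zeta\mapsto M_F(\zeta e)$ are locally uniformly bounded and equal $1$ at $0$. So there is $c>0$ such that each has modulus at least $c$ on some circle $|\zeta|=r'$ with $r'\in[r,2r]$. Otherwise a locally uniform limit would have a zero on every such circle, which is impossible. The maximum principle gives

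$$\sup_{|z|\le r}|\Phi_{jl}|\le c^{-1}\sup_{|z|\le2r}|M_F\Phi_{jl}|,$$

and Lemma 3 finishes the proof. ∎

### A.5. Stability of the densities

In this section functions on $\mathcal X$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. For $\theta\in\Theta_2$ and $u\in L^2(\mathcal X)$, define

$$
A_ju=\mathcal D\Bigl[g*(w_ju)-g_j*u-\Bigl(\int w_ju\Bigr)\,g*g_j\Bigr],\qquad j=1,\dots,m .
$$

By (9), these are bounded operators into $L^2([0,2]^p)$, and they depend continuously on $\theta$ in operator norm.

**Lemma 4.** *For each $\theta\in\Theta_2$ there is $c_\theta>0$ such that $\sum_j\|A_ju\|^2\ge c_\theta\|u\|^2$ for all $u\in L^2(\mathcal X)$.*

*Proof. Step 1: a growth bound.* For real $z$ put $\rho(z)=\int e^{z'x}u\big/\int e^{z'x}g$. For every multi-index $a$,

$$
|\partial^a\rho(z)|\le C_a\|u\|\prod_k(1+|z_k|)^{1/2-a_k}. \tag{13}
$$

To see this, replace $x$ in both exponents by $x-v$, where the corner $v$ maximizes $z'x$. By the Cauchy–Schwarz inequality, the $a$th derivative of the numerator is at most $C\|u\|\prod(1+|z_k|)^{-1/2-a_k}$. That of the denominator is at most $C\prod(1+|z_k|)^{-1-a_k}$. The denominator itself is at least $c\prod(1+|z_k|)^{-1}$. The quotient rule gives (13). Only $1/L\le g\le L$ was used, so (13) also holds on faces of $\mathcal X$.

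*Step 2: there is no common null vector.* Suppose all $A_ju=0$. Taking transforms gives

$$\rho(z+\beta_j)-\rho(z)=\int w_ju.$$

The case $j=m$ gives $\rho(0)=\int u=0$. All derivatives of $\rho$ of positive order have period $\beta^*$. Apply (13) at $z+k\beta^*$ and let $k\to\infty$. Derivatives of order greater than $p/2$ vanish, so $\rho$ is a polynomial. By (13) with $a=0$, it is constant in each variable. Hence $\rho=0$ and $u=0$.

*Step 3: an algebra of operators.* Let $\mathcal A_1$ be the $C^*$-algebra of operators on complex $L^2[0,1]$ of the form multiplication by a continuous function plus a compact operator. Let $\mathcal A$ be its $p$-fold tensor product, acting on $L^2(\mathcal X)$.

For $S\subset\{1,\dots,p\}$ and $y\in[0,1]^S$, define a representation $\pi_{S,y}$ on $L^2([0,1]^{S^c})$ as follows. In each factor $k\in S$, discard the compact part and evaluate the multiplier at $y_k$. Leave the other factors unchanged.

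Every irreducible representation $\pi$ of $\mathcal A$ is equivalent to one of these. Indeed, let $S$ be the set of factors whose compact operators $\pi$ annihilates. The image of each such factor commutes with $\pi(\mathcal A)$. It is therefore scalar, and is given by an evaluation. The restriction of $\pi$ to the remaining factors is irreducible, and is nonzero on the ideal generated by the compact operators of each one. It is then nonzero on the product of these ideals, which consists of compact operators. An irreducible representation that is nonzero on the compact operators is equivalent to the identity representation. See Murphy (1990) for these standard facts.

For $v\in\{0,1\}^p$ and $f\in C^p(\mathcal X)$, define $C_f^vu(x)=\mathcal D(f*u)(x+v)$, $x\in\mathcal X$. When $p=1$, differentiation shows that $C_f^v$ is $(-1)^vf(v)I$ plus an integral operator with bounded kernel. Taking tensor products, we obtain for polynomial $f$

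$$
C_f^v\in\mathcal A,\qquad \pi_{S,y}(C_f^v)=(-1)^{\sum_{k\in S}v_k}\,C_{f(v_S,\cdot)}^{\,v_{S^c}}. \tag{14}
$$

By (9) and the density of polynomials, (14) holds for all $f\in C^p(\mathcal X)$. Hence the operators $A_j^vu=(A_ju)(\cdot+v)|_{\mathcal X}$ belong to $\mathcal A$.

*Step 4: conclusion.* If the lemma fails, the positive element $B=\sum_{j,v}(A_j^v)^*A_j^v$ is not invertible. The states vanishing on $B$ then form a nonempty closed face, which contains a pure state. Its irreducible representation gives $S$, $y$ and $u\ne0$ with $\pi_{S,y}(A_j^v)u=0$ for all $j,v$. By Step 2, $S\ne\emptyset$.

The representation therefore annihilates the rank-one term of $A_j^v$. Fix $v_S$ and let $v_{S^c}$ vary. By (14), the mixed derivative of

$$g(v_S,\cdot)*\{w_j(y,\cdot)u\}-g_j(v_S,\cdot)*u$$

vanishes. This function has compact support, so it is zero. Let $\rho$ be the ratio of the transforms of $u$ and $g(v_S,\cdot)$. Then

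$$
\rho(z+\beta_{j,S^c})=\exp\{\beta_{j,S}'(v_S-y)\}\,\rho(z).
$$

If $S^c$ is empty, the same identity holds with $u$ and $\rho$ scalars.

Choose $j$ with $\beta_{j,S}\ne0$, and then $v_S$ so that the exponent is nonzero. Unless $\rho=0$, iterating this identity forwards or backwards gives exponential growth, contrary to (13). Hence $u=0$, a contradiction. ∎

**Lemma 5.** *Let $\omega(t)=|t_1\cdots t_p|$. For all $\theta,\tilde\theta\in\Theta_2$ and $T\ge1$,*

$$
\sum_j\|\tilde g_j-g_j\|\le C\sum_{j,l}\|\omega\,\Phi_{jl}(\mathrm i\,\cdot)\|_{L^2(I_T)}+CT^{-s}. \tag{15}
$$

*Proof.* Denote the left side by $\Delta$, and put

$$f_{jl}=\mathcal D(g_l*\tilde g_j-g_j*\tilde g_l),\qquad \Gamma=\sum_{j,l}\|f_{jl}\|.$$

We first show that $\Delta\le C\Gamma$. Integrating $f_{jl}$ once in each variable gives $\|\Phi\|_{(R)}\le C_R\Gamma$ for each $R$. By Lemma 3, $|\tilde\beta-\beta|\le C\Gamma$.

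Suppose $\Delta>0$ and $\Gamma=o(\Delta)$ along a sequence of pairs. Then $\Gamma\to0$. By compactness and Lemma 2, we may assume that both parameters converge to the same $\theta^\infty$. Put $u=\tilde g-g$, so that $\|u\|\to0$. Since $\Delta\le C(\|u\|+|\tilde\beta-\beta|)$, both $\Gamma$ and $|\tilde\beta-\beta|$ are $o(\|u\|)$. Expanding the normalizing constant gives, in $L^2$,

$$
\tilde g_j-g_j=w_ju-g_j\int w_ju+o(\|u\|).
$$

By (9), $f_{jm}=A_j^\infty u+o(\|u\|)$, where $A_j^\infty$ is the operator at $\theta^\infty$. This contradicts Lemma 4. So $\Delta\le C\Gamma$.

It remains to remove the high frequencies. Let $u$ have bounded $C^s(\mathcal X)$ norm, and let $u^\wedge$ be its Fourier transform. We claim that for every $\eta>0$,

$$
\|u^\wedge\|_{L^2(I_T^c)}\le\eta\|u\|+C_\eta T^{-s}. \tag{16}
$$

Let $u_N$ be the $L^2$ projection of $u$ on piecewise polynomials of degree $\lceil s\rceil$ over the grid of mesh $1/N$. Then $\|u-u_N\|\le CN^{-s}$. Equivalence of norms on one cell, followed by scaling, gives

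$$\|u_N(\cdot+h)-u_N\|^2\le CN|h|\,\|u\|^2.$$

The average of $|e^{\mathrm it'h}-1|^2$ over $h\in I_{2/T}$ is at least $1$ for $t\notin I_T$. So $\|u_N^\wedge\|_{L^2(I_T^c)}^2\le C(N/T)\|u\|^2$. Taking $N=\lfloor c\eta^2T\rfloor$ proves (16) for large $T$. For bounded $T$ it is immediate.

Finally, the Fourier transform of $f_{jl}$ has modulus

$$\omega|\Phi_{jl}(\mathrm it)|\le C\bigl(|\tilde M_j-M_j|+|\tilde M_l-M_l|\bigr)(\mathrm it).$$

By (16), frequencies outside $I_T$ contribute at most $C\eta\Delta+C_\eta T^{-s}$ to $\Gamma$. For small $\eta$ the first term can be absorbed on the left of $\Delta\le C\Gamma$, which gives (15). ∎

### A.6. Proof of Theorem 4

(a) By (10), (15) and the lower bound on $|\varphi_F|$, the risk is at most $C(T^{2\gamma+p}/n+T^{-2s})$. Insert the value of $T$.

(b) Apply (15) with $T=c_0K/\sqrt p$, and use (12). The risk is at most $C(K^{3p}e^{-4K}+K^{-2s})$.

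(c) By (12), outside an event of probability at most $e^{-2K}$ we have $\|\Phi\|_{(c_0K)}\le e^{-K}$. Work outside that event. By Lemma 3, $|\hat\beta-\beta|\le Ce^{-K}$. By compactness of $\mathcal B$, some $p$ of the tilts, say the first $p$, form a matrix with uniformly bounded inverse.

Put $\Delta(x)=\log\{\hat M(x)/M(x)\}$ for real $x$. Both products in (2) are at least $e^{-C|x|}$, and $\log\hat M$ is Lipschitz. Therefore

$$
|\Delta(x+\beta_j)-\Delta(x)-\Delta(\beta_j)|\le Ce^{C|x|-K},\qquad|x|\le c_0K .
$$

Choose $a$ with $a'\beta_j=\Delta(\beta_j)$ for $j\le p$. Then $|a|\le C$. Put $\check M(z)=e^{-a'z}\hat M(z)$, and let $J=\lfloor c_1K\rfloor$ with $c_1$ small. Telescoping gives

$$
|\check M-M|\le e^{CJ-K}\quad\text{at the points }\sum_{j\le p}k_j\beta_j,\quad k_j\in\{0,\dots,J\}. \tag{17}
$$

For $z=\sum_{j\le p}\zeta_j\beta_j\in\mathbb C^p$, write $e^{z'x}=\prod_jy_j^{\zeta_j}$ with $y_j=e^{\beta_j'x}$. On the supports concerned, $y_j\in[1/b,b]$ for a constant $b>1$. The function $y^\zeta$ is bounded by $e^{C|\zeta|}$ on the disc $|y-b|\le b-1/(2b)$. Its Taylor polynomial of degree $J$ at $b$ therefore has error at most $Ce^{C|\zeta|}\varrho^J$ on $[1/b,b]$, for some $\varrho<1$. The sum of its absolute coefficients is at most $e^{C|\zeta|+CJ}$. Integrating the product of these polynomials and using (17),

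$$
|\check M(z)-M(z)|\le Ce^{C|z|}\bigl(\varrho^J+e^{CJ-K}\bigr).
$$

Choose $c_1$ small and then $c_2$ small. The right side is at most $e^{-c_3K}$ for $|z|\le c_2K$.

Cauchy's estimate at $0$ now gives $|\hat a-a|\le Ce^{-c_3K}+|\bar Z_m-\int x\,dG|$. The last term has mean square at most $C/n$. Also

$$e^{-\mathrm it'a}\hat M_j(\mathrm it)=\check M(\mathrm it+\hat\beta_j)/\check M(\hat\beta_j).$$

Thus the frequencies retained in (4) contribute at most $CK^{p+2}e^{-cK}$ to the risk. This includes the exceptional event, since characteristic functions are bounded by $1$. The other frequencies contribute $O(\ell_n^{-2s})$, because $g_j=w_jg$ has bounded $H^s$ norm. ∎

### A.7. Proofs of Theorem 5 and Corollary 1

We use two standard bounds [Tsybakov (2009), Chapter 2]. If two hypotheses have bounded Kullback–Leibler divergence, the squared-error risk is at least a constant times their squared separation. If neighboring vertices of a hypercube of disjointly supported perturbations have bounded divergence, the integrated risk is at least a constant times the sum of their squared norms. Both apply when the $\chi^2$ divergence for one observation from each sample is $O(1/n)$.

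*The error distributions.* Let $k=p+2$, and fix $\tau>0$ as specified below. Take a nonzero, smooth, even $\chi\ge0$ supported in $|t|\le\tau/2$. Let $F_0$ be the convolution of the density proportional to $(1+|x|^2)^{-k}$ with the density whose characteristic function is proportional to $\chi*\chi$. Then $F_0$ is centered with finite $k$th moments, and $\varphi_{F_0}$ is nonnegative and supported in $|t|\le\tau$.

Let $F_1$ be the equal mixture of $F_0$ and the normal scale mixture with characteristic function $(1+|t|^2)^{-\gamma/2}$. For large $\sigma$ and $L$, we have $F_0\in\mathcal F$ and $F_1\in\mathcal F_\gamma$.

In both cases the observed densities are at least $c(1+|x|)^{-2k}$. Plancherel's theorem and Cauchy's estimates give

$$
\chi^2(\tilde G_j*F,\,G_j*F)\le C\int\varpi(t)^2\sup_{|z-\mathrm it|\le\tau}|\tilde M_j(z)-M_j(z)|^2dt, \tag{18}
$$

where $\varpi(t)=1\{|t|\le\tau\}$ for $F_0$, and $\varpi(t)=(1+|t|)^{-\gamma}$ for $F_1$.

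*Part (a).* Let $G$ be uniform. Choose an interior point of $\mathcal B$ whose tilts have distinct first coordinates $b_1,\dots,b_m$. On $[0,1]$ let $\phi(x)=\exp[-1/\{x(1-x)\}]$, which satisfies $\|\phi^{(\nu)}\|_\infty\le C^{\nu+1}\nu^{2\nu}$. Let $M_0$ and $\Omega$ be the Laplace transforms of $1_{[0,1]}$ and $\phi$.

Take disjoint closed discs around the $b_j$ on which $\Omega\ne0$. Put $\Xi=-(dM_0/d\zeta)/\Omega$ on the first disc and $\Xi=0$ on the others. Let $P$ be the real polynomial of degree less than $mJ$ that interpolates $\Xi$ with multiplicity $J$ at each $b_j$. With $\Pi(z)=\prod_j(z-b_j)$, Hermite's formula is

$$
\Xi(z)-P(z)=\frac1{2\pi\mathrm i}\oint\frac{\Pi(z)^J}{\Pi(\zeta)^J}\,\frac{\Xi(\zeta)}{\zeta-z}\,d\zeta,
$$

where the contour consists of the boundaries of the discs. Fix $\tau$ small enough that this gives $|\Xi-P|\le C2^{-J}$ within distance $3\tau$ of each $b_j$. The corresponding integral formula for $P$ bounds its coefficients by $C^J$. Hence $\psi=P(-d/dx)\phi$ has transform $P\Omega$, and $\|\psi\|_{C^s}\le J^{CJ}$.

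Put $J=\lfloor c\ell_n\rfloor$ and $\delta=2^Jn^{-1/2}$, with $c$ so small that $\delta\|\psi\|_{C^s}\to0$. The alternative has density proportional to $1+\delta\psi(x_1)$ and $\tilde b_1=b_1+\delta$, with all other tilt coordinates unchanged. It belongs to the parameter space for large $n$. For $|\zeta|\le2\tau$ and every $j$,

$$
(M_0+\delta P\Omega)(\zeta+\tilde b_j)-M_0(\zeta+b_j)=O(\delta^2+\delta2^{-J})=O(n^{-1/2}).
$$

The case $\zeta=0$ controls the normalizing constants. Thus (18) is $O(1/n)$, and the risk is at least $c\delta^2=c4^J/n$.

*Part (b).* Fix $\beta\in\mathcal B$. Start from the uniform density for $\Theta_2$. For $\Theta_1^s$, start from a density that is smooth on $\mathbb R^p$, supported in $\mathcal X$ and positive in its interior.

Put $J=\lceil\ell_n\rceil$. Place $2mJ$ disjoint rescaled copies of a smooth bump in $[1/4,3/4]$, each of width of order $1/J$ and height $J^{-s}$. Consider combinations $\psi$ with coefficients in $[-1,1]$ that satisfy

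$$
\int x^\nu e^{\beta_{j1}x}\psi(x)\,dx=0,\qquad0\le\nu<J,\quad j\le m .
$$

These are $mJ$ linear constraints. An extreme point of this polytope therefore has at least $mJ$ coefficients equal to $\pm1$. For that choice $\|\psi\|_2\asymp J^{-s}$, while the $C^s$ and $H^s$ norms are bounded.

Perturb $g$ by $c\psi(x_1)\prod_{i\ge2}\chi_i(x_i)$, where $c$ is small and the $\chi_i$ are fixed nonzero smooth functions supported in $[1/4,3/4]$. No normalizing constant changes. On $|z|\le2\tau$, Taylor's formula gives

$$|\tilde M_j-M_j|\le C^J/J!=O(n^{-1/2}).$$

So (18) is $O(1/n)$, and the risk is at least $cJ^{-2s}$.

*Part (c).* Start from the uniform density. Let $\phi\not\equiv0$ be a smooth bump on $\mathbb R^p$ with transform $\Omega$, and put

$$\Psi_h=\prod_{l\le m}(\partial_1+h\beta_{l1})^{\lceil\gamma\rceil}\phi .$$

Use of order $h^{-p}$ disjointly supported perturbations $ch^s\Psi_h\{(x-x_\nu)/h\}$. For small $h$, each has squared norm of order $h^{2s+p}$. Its transform is

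$$
ch^{s+p}e^{z'x_\nu}\,\Omega(hz)\prod_l(h\beta_{l1}-hz_1)^{\lceil\gamma\rceil}.
$$

This vanishes at every $\beta_l$, so the normalizing constants are unchanged. Within bounded distance of $\mathrm it$, the rapid decay of $\Omega$ bounds it by

$$Ch^{s+p+\gamma}(1+|t|)^\gamma(1+h|t|)^{-p}.$$

For neighboring vertices, (18) is therefore $O(h^{2s+2\gamma+p})$. Taking $h=n^{-1/(2s+2\gamma+p)}$ gives risk at least $ch^{2s}$. ∎

*Proof of Corollary 1.* We have

$$
(\hat E_j-E_j)\,\bar g_j=\int_0^1(y-\hat E_j)(\hat g_j^+-g_j)\,dy .
$$

Since $0\le\hat E_j\le1$, it follows that $\mathcal L_j\le\|\hat g_j-g_j\|_2^2$.

For the lower bound, use the construction in part (b), choosing $\chi_p$ so that

$$\int e^{\beta_{jp}y}\chi_p(y)\,dy=0,\qquad \int ye^{\beta_{jp}y}\chi_p(y)\,dy\ne0.$$

The two hypotheses then have the same $\bar g_j$. Their regression functions are at squared distance at least $cJ^{-2s}$ in the norm defining $\mathcal L_j$. ∎
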